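# Adaptive Partitioning under a Change of Coordinates: An Uncertainty Principle for the Complexity Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of a density estimator based on binary partitions is governed by a complexity index $r$ of the true density, which can be large in any dimension $p$. We ask how large it can be in several coordinate systems at once. We show that every nonuniform density, with no regularity assumed, is at least as hard to approximate as one explicit ridge density, simultaneously in all linear coordinate systems. In particular, for $p\ge3$ the indices in two systems in general position obey the sharp inequality $1/r+1/r'\ge p+1$. We also show that an index above $1/2$ identifies the coordinate axes. Finally, for every nonuniform density and almost every rotation, no histogram on a binary partition converges faster than $n^{-1/(p+2)}$, up to logarithmic factors, however the partition is selected.

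## 1. Introduction

A histogram on a well-chosen partition can estimate a multivariate density much faster than smoothness alone would allow. Liu and Wong [1] quantified this through a *complexity index*. Suppose a square-integrable density can be approximated within Hellinger distance $O(I^{-r})$ on binary partitions with $I$ cells. Then their sieve maximum likelihood estimator (MLE) converges at the rate $n^{-r/(2r+1)}$, up to logarithms. The dimension does not appear in this rate, but the coordinate axes appear in the definition of $r$. In this paper we determine how far a density can keep a large index when the axes are changed.

### 1.1. Challenges in changing coordinates

The fast examples in [1], sparse Haar expansions and dependence on few variables, are described in the coordinates along which the cuts are made. It is easy to find an example that is spoiled by a rotation. The harder question is whether every example is spoiled.

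For a smooth density the mechanism is clear. Near a point where the gradient is $v\neq0$, the partition must be refined in every coordinate that $v$ involves. Densities with a large index, however, may have jumps or fractal singularities, and the cells that approximate them may be arbitrarily thin. Such densities have no gradient to start from. One might therefore expect some irregular density to be simple in two unrelated coordinate systems.

### 1.2. Adaptive partitioning and its limits

Upper bounds in a fixed coordinate system are well developed. They include the work of Donoho [3] on dyadic CART, the posterior rates in [2], and the oracle inequalities for optimal trees in [4] and [5].

The closest lower bounds concern smooth targets. Tan, Agarwal and Yu [6] proved that the squared risk of a regression tree is at least of order $n^{-2/(s+2)}$ for additive models with $s$ nonconstant $C^1$ components, provided the partition is learned from a separate sample. O'Reilly [7] showed that axis-aligned Mondrian trees are suboptimal for linear ridge functions. Sharp approximation asymptotics for smooth functions on rectangles are given in [8] and [9]. The sensitivity of trees to rotation has been studied empirically in [10]. To our knowledge, no earlier result constrains the approximation rates of an arbitrary function in two coordinate systems.

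Three classical ideas lie behind our approach. The first is the discrete uncertainty principle, according to which a vector cannot be sparse in two incoherent bases ([11] and [12]). The second is the elimination of summands by finite differences, as in the proof of the Darmois–Skitovich theorem [13]. The third is the use of overlapping partitions in inverse theorems for splines [15, Chapter 12].

### 1.3. Contribution of the paper

We show that every nonuniform density has a direction $v$ that plays the role of a gradient, together with an exponent $\alpha\in[0,1]$. This single pair bounds the index in all coordinate systems, and a Cantor staircase in the direction $v$ attains all the bounds at once. The resulting lower bounds on estimation hold for each individual density. They allow the partition to depend on the data, so they apply to the sieve MLE.

Section 2 gives the definitions and the main results, and Section 3 contains their proofs. Sections 4 to 6 apply them to pairs of coordinate systems, variable selection and random rotations.

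## 2. The complexity index in a general coordinate system

Let $p\ge2$, let $\Omega=[0,1]^p$, and let $\mu$ be Lebesgue measure. We observe independent $Y_1,\dots,Y_n$ with density $f$ on $\Omega$ and distribution $P$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$ and $\rho(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ for the Hellinger distance. The positive constants $c$ and $C$ may change from line to line.

### 2.1. Densities on binary partitions

A *coordinate system* is a basis $E=(e_1,\dots,e_p)$ of unit vectors, not necessarily orthogonal. The coordinates of $y$ are $\langle e_i,y\rangle$. An *$E$-box* is a set
$$\{y\in\mathbb R^p:\langle e_i,y\rangle\in J_i,\ 1\le i\le p\},$$
where the $J_i$ are bounded intervals. Let $Q_E$ be the smallest $E$-box containing $\Omega$.

A *binary partition* of size $I$ in $E$ is obtained from $Q_E$ by $I-1$ cuts. Each cut bisects one interval $J_i$ of one cell, and the midpoint goes to the lower half. Let $\Theta_I(E)$ be the set of densities on $\Omega$ that are constant on $A\cap\Omega$ for every cell $A$ of such a partition. For the standard basis, this is the sieve of [1]. The *complexity index* of $f$ in $E$ is
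$$r_E(f)=\sup\{r\ge0:\ \rho(f,\Theta_I(E))=O(I^{-r})\}\in[0,\infty].$$

For $v=\sum_i c_ie_i$, let $\|v\|_E$ be the number of nonzero $c_i$. This is the number of coordinates on which $\langle v,y\rangle$ depends.

We say that $f$ *varies along* a vector $\xi$ if the distributional derivative $\partial_\xi f$ is nonzero in the interior of $\Omega$. Every nonuniform density varies along some $\xi$.

### 2.2. Data-driven histograms

Let $Z_A$ be the number of observations in $A$. The histogram on a binary partition $\mathcal A$ is
$$\hat f_{\mathcal A}=\sum_{A\in\mathcal A}\frac{Z_A}{n\,\mu(A\cap\Omega)}\mathbb 1_{A\cap\Omega},$$
where cells with $\mu(A\cap\Omega)=0$ are omitted. The sieve MLE is the histogram whose partition maximizes the likelihood among those of a given size. We allow any selection rule, even one that knows $f$.

### 2.3. Main results

For integers $k\ge1$ and $\alpha\in[0,1]$, put
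$$d(k,\alpha)=\frac{2(k-1+\alpha)}{1+\alpha}.$$
This quantity increases with $k$, and
$$d(k,1)=k,\qquad d(1,\alpha)\le1,\qquad d(k,\alpha)\ge k\ \text{ for }k\ge2. \tag{2.1}$$

**Theorem 2.1.** *(i) Let $f$ be a density that varies along $\xi$. There are a unit vector $v$ with $\langle v,\xi\rangle\ne0$ and a number $\alpha\in[0,1]$ such that*
$$\frac1{r_E(f)}\ \ge\ d(\|v\|_E,\alpha)\qquad\text{for every coordinate system }E. \tag{2.2}$$

*(ii) For every unit vector $v$ and every $\alpha\in[0,1]$, there is a nonuniform density $f_{v,\alpha}$, depending only on $\langle v,y\rangle$, for which (2.2) is an equality for every $E$.*

The theorem settles which indices can be reached jointly. Given any family of coordinate systems and a target index for each, some nonuniform density meets all the targets if and only if one of the densities $f_{v,\alpha}$ does. The same exponents govern estimation.

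**Theorem 2.2.** *The pair $(v,\alpha)$ in Theorem 2.1(i) can be chosen so that the following also holds for every $E$. If $\mathcal A_n$ are data-dependent binary partitions in $E$ and $\rho(\hat f_{\mathcal A_n},f)=O_P(n^{-\gamma})$ with $0<\gamma<1/2$, then*
$$\gamma\le\frac1{2+d(\|v\|_E,\alpha)}.$$
*For $f=f_{v,\alpha}$, every exponent below this bound is attained by nonrandom partitions.*

**Remark 2.1.** The proof of (2.2) applies to arbitrary disjoint boxes, so free cut points do not help. Disjointness cannot be dropped. In every coordinate system, a linear function is within $O(1/N)$ of a linear combination of the indicators of $N$ overlapping boxes.

## 3. Proofs of Theorems 2.1 and 2.2

Suppose that $f$ is approximated well in several coordinate systems. Section 3.1 shows that, on a ball where each approximant has few active constraints, an increment of the density is controlled by the approximation errors at finitely many points. Section 3.2 adds these increments along segments. Section 3.3 deduces (2.2), and Section 3.4 constructs the extremal densities. Sections 3.5 and 3.6 pass from approximation to estimation.

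It is convenient to work with the bounded function
$$g=\varphi(\sqrt f),\qquad \varphi(a)=\frac a{1+a}.$$
The map $\varphi$ is injective and $1$-Lipschitz, and $0\le g\le\min(1,\sqrt f)$.

Let $\Sigma_N(E)$ consist of the functions $\sum_jc_j\mathbb 1_{B_j}$ with $c_j\ge0$ and at most $N$ disjoint $E$-boxes $B_j$. Each such function is taken together with its list of boxes. Let $N_E(\epsilon)$ be the least $N\ge1$ such that $\|g-u\|_2<\epsilon$ for some $u\in\Sigma_N(E)$. Applying $\varphi$ to the square root of an approximating density shows that
$$\rho(f,\Theta_I(E))<\epsilon\quad\Longrightarrow\quad N_E(\epsilon)\le I. \tag{3.1}$$
Consequently
$$d_E^*:=\limsup_{\epsilon\to0}\frac{\log N_E(\epsilon)}{\log(1/\epsilon)}\le\frac1{r_E(f)}.$$
We will prove (2.2) in the stronger form
$$d_E^*\ge d(\|v\|_E,\alpha)\qquad\text{for every }E. \tag{3.2}$$

### 3.1. A difference inequality

Let $U(x,s)$ be the closed Euclidean ball with center $x$ and radius $s$. If a box meets a ball $U$, call its constraint $\langle e_i,y\rangle\in J_i$ *active* when it fails somewhere on $U$.

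**Definition 3.1.** For $u\in\Sigma_N(E)$, the *order* $\operatorname{ord}(u,U)$ is the largest number of active constraints of a box of $u$ that meets $U$. It is $0$ if no box meets $U$.

The order cannot increase when the ball shrinks. Different boxes may be active in different coordinates, so a function of low order can still depend on all $p$ coordinates in $U$.

**Lemma 3.1.** *For $u\in\Sigma_N(E)$, $1\le k\le p$ and $s>0$,*
$$\mu\{x\in\Omega:\operatorname{ord}(u,U(x,s))\ge k\}\le C_ENs^k.$$
*For orthonormal $E$, the constant depends only on $p$.*

*Proof.* If the $i$th constraint of a box is active, then $\langle e_i,x\rangle$ is within $s$ of an endpoint of $J_i$. On $\Omega$, each coordinate ranges over an interval of length at most $\sqrt p$. Hence $k$ given constraints of a given box are all active on a set of centers of measure at most $|\det E|^{-1}(4s)^kp^{(p-k)/2}$. Sum over the boxes and the $\binom pk$ sets of constraints. ∎

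Fix a unit vector $\xi$ and coordinate systems $E_l=(e_{l,1},\dots,e_{l,p})$, $1\le l\le L$. Call $\mathbf k\in\{0,\dots,p\}^L$ *admissible* if every $v$ with $\|v\|_{E_l}\le k_l$ for all $l$ is orthogonal to $\xi$. The zero vector is admissible. For $S\subset\{1,\dots,p\}$, let
$$V_l(S)=\{z:\langle e_{l,i},z\rangle=0\text{ for all }i\in S\}.$$

Let $\mathbf k$ be admissible, and let $\mathbf S=(S_1,\dots,S_L)$ satisfy $|S_l|=k_l$. The orthogonal complement of $\sum_lV_l(S_l)$ is $\bigcap_l\operatorname{span}\{e_{l,i}:i\in S_l\}$, which is orthogonal to $\xi$. We may therefore fix a decomposition
$$\xi=\sum_{l=1}^L\xi_l(\mathbf S),\qquad \xi_l(\mathbf S)\in V_l(S_l).$$
Put $\kappa(\mathbf k)=\max_{\mathbf S}\sum_l|\xi_l(\mathbf S)|$, and note that $\kappa(\mathbf k)\ge1$.

**Lemma 3.2.** *Let $\mathbf k$ be admissible. There is a set $F\subset U(0,\kappa(\mathbf k))$, of cardinality bounded in terms of $p$ and $L$, with the following property. If $u_l\in\Sigma_{N_l}(E_l)$ has order at most $k_l$ on $U=U(x,\kappa(\mathbf k)t)\subset\Omega$ for every $l$, then*
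$$|g(x+t\xi)-g(x)|\le\sum_{l=1}^L\sum_{z\in F}|g-u_l|(x+tz). \tag{3.3}$$

*Proof.* We work with functions from $\mathbb R^p$ to the field with two elements, and with the commuting operators $T_zG=G(\cdot+tz)$. Let $M=2^{pL}$. List the tuples $\mathbf S$ with $|S_l|=k_l$ as $\mathbf S^1,\dots,\mathbf S^M$, with repetitions, so that each occurs at least once. Write $z_{jl}=\xi_l(\mathbf S^j)/M$ and
$$D_{jl}=T_{z_{j1}+\dots+z_{j,l-1}}\,(1+T_{z_{jl}}).$$
For each $j$, the sum over $l$ telescopes to $1+T_{\xi/M}$. Since $M$ is a power of two and the characteristic is two,
$$1+T_\xi=(1+T_{\xi/M})^M=\sum_\lambda W_\lambda,\qquad W_\lambda=\prod_{j=1}^MD_{j,\lambda(j)}, \tag{3.4}$$
where $\lambda$ ranges over all maps from $\{1,\dots,M\}$ to $\{1,\dots,L\}$. Each $W_\lambda$ expands into $2^M$ operators $T_z$ with $|z|\le\kappa(\mathbf k)$. Let $F$ be the set of all these $z$. It has at most $(2L)^M$ elements.

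For each $\lambda$ there is an index $l=l_\lambda$ such that every set of size $k_l$ equals $S_l^j$ for some $j$ with $\lambda(j)=l$. Otherwise we could choose, for each $l$, a set $S_l$ that is missed. The tuple of these sets is some $\mathbf S^j$, and then $S_{\lambda(j)}$ is not missed, a contradiction.

A function that depends only on the $E_l$-coordinates in $S_l^j$ is invariant under $V_l(S_l^j)$, so $D_{jl}$ annihilates it. Thus, for $l=l_\lambda$, the operator $W_\lambda$ annihilates every sum of functions that each depend on at most $k_l$ of the $E_l$-coordinates.

Fix $\tau>0$, and set $G=\mathbb 1\{g>\tau\}$ and $G_l=\mathbb 1\{u_l>\tau\}$. The boxes of $u_l$ are disjoint, so $G_l$ is a sum of indicators of these boxes. On $U$, each indicator either vanishes or equals the product of the indicators of its active constraints, of which there are at most $k_l$. Since $x+tF\subset U$, it follows that $W_\lambda G_{l_\lambda}(x)=0$. By (3.4),
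$$G(x+t\xi)+G(x)=\sum_\lambda W_\lambda(G+G_{l_\lambda})(x)\pmod 2.$$
So if $G(x+t\xi)\ne G(x)$, then $G$ differs from some $G_l$ at a point of $x+tF$. This is (3.3) with $G,G_l$ in place of $g,u_l$. Integrate over $\tau$, using
$$\int_0^\infty|\mathbb 1\{a>\tau\}-\mathbb 1\{b>\tau\}|\,d\tau=|a-b|\qquad(a,b\ge0).\qquad∎$$

### 3.2. An inequality for simultaneous approximation

Let $\mathcal K$ be a nonempty set of admissible vectors, and let $\kappa=\max_{\mathbf k\in\mathcal K}\kappa(\mathbf k)$. Given $u_l\in\Sigma_{N_l}(E_l)$, call a ball $U$ *good* if there is $\mathbf k\in\mathcal K$ with $\operatorname{ord}(u_l,U)\le k_l$ for all $l$. Otherwise call it *bad*. A ball that contains a bad ball is bad, so
$$\beta(s)=\mu\{x\in\Omega:U(x,s)\text{ is bad}\}$$
is nondecreasing. Also $\beta\le1$.

**Lemma 3.3.** *Suppose that $f$ varies along $\xi$, and that $\|g-u_l\|_2\le\epsilon$ for all $l$, where $\epsilon>0$. Then*
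$$\kappa\,\epsilon\left(1+\int_{\epsilon^2}^\infty\frac{\sqrt{\beta(s)}}{s^2}\,ds\right)\ge c, \tag{3.5}$$
*where $c>0$ depends only on $f$, $\xi$, $p$ and $L$.*

*Proof.* Since $f$ varies along $\xi$ and $\varphi$ is injective, there are a compact set $\Omega'$ and numbers $0<\delta\le h\le1$ such that the closed $\delta$-neighborhood of $\Omega'+[0,h]\xi$ lies in $\Omega$ and
$$\omega:=\int_{\Omega'}|g(y+h\xi)-g(y)|\,dy>0.$$
We may assume $\epsilon^2\le\delta$, since otherwise the left side of (3.5) exceeds $\sqrt\delta$.

Put $t_j=h2^{-j}$ and $s_j=3\kappa t_j$. Let $j_0$ and $J$ be the first indices with $s_{j_0}\le\delta$ and $s_J\le\epsilon^2$. Because $s_0>\delta$, we have $s_{j_0}>\delta/2$, $s_J>\epsilon^2/2$ and $J\ge j_0$.

For $y\in\Omega'$, the segments of level $j$ are $[x,x+t_j\xi]$, where $x=y+it_j\xi$ and $0\le i<2^j$. Call such a segment good if $U(x,\kappa t_j)$ is good. Start with all segments of level $j_0$, and keep bisecting the bad ones until level $J$ is reached. The final segments subdivide $[y,y+h\xi]$.

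We bound the increment of $g$ over each final segment and integrate in $y$. For fixed $(i,j)$, the map $y\mapsto x$ is a translation. There are three cases.

- A good segment of level $j_0$ contributes at most $C\epsilon$. This follows from Lemma 3.2, with $F$ replaced by the union of the sets for all $\mathbf k\in\mathcal K$.
- A good final segment of level $j>j_0$ has a bad parent, whose ball lies in $U(x,s_j)$. So $x$ belongs to a set of measure at most $\beta(s_j)$. By Lemma 3.2 and the Cauchy–Schwarz inequality, the contribution is at most $C\epsilon\sqrt{\beta(s_j)}$.
- For a bad segment of level $J$, the ball $U(x,\epsilon^2)$ is bad and the increment is at most $1$. The contribution is at most $\beta(\epsilon^2)$.

There are $2^j\le3\kappa/s_j$ values of $i$ at level $j$. Hence
$$\omega\le C\kappa\left(\frac\epsilon\delta+\epsilon\sum_{j_0<j\le J}\frac{\sqrt{\beta(s_j)}}{s_j}+\frac{\beta(\epsilon^2)}{\epsilon^2}\right).$$

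Let $X=\epsilon\int_{\epsilon^2}^\infty\sqrt{\beta(s)}\,s^{-2}ds$. The intervals $[2s_j,4s_j]$ with $j\le J$ lie in $[\epsilon^2,\infty)$ and do not overlap. Since $\beta$ is nondecreasing, the middle term in the parentheses is at most $4X$, and the last term is at most $X^2$. If $X\ge1$, then (3.5) holds because $\kappa\ge1$. Otherwise $\omega\le C\kappa(\epsilon/\delta+5X)$, which also gives (3.5). ∎

Suppose that $\mathcal K$ is the set of all admissible vectors. For a bad ball $U$, the vector of orders is then not admissible. So some $v$ with $\langle v,\xi\rangle\neq0$ has $\|v\|_{E_l}\le\operatorname{ord}(u_l,U)$ for all $l$. The vector $(\|v\|_{E_l})_{l\le L}$ takes finitely many values, and Lemma 3.1 gives
$$\beta(s)\le C\max_{v:\langle v,\xi\rangle\ne0}\ \min_{l\le L}\ N_l\,s^{\|v\|_{E_l}}. \tag{3.6}$$
Here $C$ depends only on $E_1,\dots,E_L$.

### 3.3. The lower bound

*Proof of Theorem 2.1(i).* We may take $|\xi|=1$. Suppose that no pair $(v,\alpha)$ with $\langle v,\xi\rangle\ne0$ satisfies (3.2).

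We first reduce to finitely many coordinate systems. For fixed $\alpha$, the sets
$$\{0\}\cup\{v\neq0:d(\|v\|_E,\alpha)\le d_E^*\},$$
indexed by $E$, have their intersection in $\xi^\perp$. Each is a finite union of linear subspaces, hence an algebraic set. By Hilbert's basis theorem, finitely many of them have the same intersection. Systems with $d_E^*=\infty$ may be discarded. For the resulting finite family $\mathcal E$, the function
$$\alpha'\longmapsto\min_{v:\langle v,\xi\rangle\ne0}\ \max_{E\in\mathcal E}\ \big[d(\|v\|_E,\alpha')-d_E^*\big]$$
is positive at $\alpha$. It is continuous, since the minimum involves only finitely many distinct functions, and it cannot decrease when $\mathcal E$ is enlarged.

By compactness of $[0,1]$, there are therefore $E_1,\dots,E_L$ and $\eta>0$ with the following property. For every $\alpha\in[0,1]$ and every $v$ with $\langle v,\xi\rangle\ne0$, some $l$ satisfies
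$$d_{E_l}^*+2\eta\le d(\|v\|_{E_l},\alpha). \tag{3.7}$$

For small $\epsilon$, choose $u_l\in\Sigma_{N_l}(E_l)$ with $\|g-u_l\|_2<\epsilon$ and $N_l\le\epsilon^{-d^*_{E_l}-\eta}$. Let $\mathcal K$ be the set of all admissible vectors. We estimate the integral in (3.5) over two ranges.

If $\epsilon^2\le s\le\epsilon$, define $\alpha\in[0,1]$ by $s^{1+\alpha}=\epsilon^2$. Then $\epsilon^{-d(k,\alpha)}s^k=s^{1-\alpha}=(s/\epsilon)^2$ for every $k$. By (3.6) and (3.7), $\beta(s)\le C\epsilon^\eta(s/\epsilon)^2$. Thus
$$\epsilon\int_{\epsilon^2}^{\epsilon}\frac{\sqrt{\beta(s)}}{s^2}\,ds\le C\epsilon^{\eta/2}\log\frac1\epsilon\longrightarrow0.$$

If $s\ge\epsilon$, use (3.7) with $\alpha=1$ to get $\beta(s)\le C\epsilon^\eta(s/\epsilon)^p$. By dominated convergence,
$$\epsilon\int_\epsilon^\infty\frac{\sqrt{\beta(s)}}{s^2}\,ds\le\int_1^\infty\frac{\min(1,C\epsilon^\eta w^p)^{1/2}}{w^2}\,dw\longrightarrow0.$$

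Since $\kappa$ does not depend on $\epsilon$, this contradicts Lemma 3.3. Hence (3.2) holds for some pair $(v,\alpha)$, and (2.2) follows. ∎

### 3.4. The extremal densities

*Proof of Theorem 2.1(ii).* Let $\Gamma$ be the range of $\langle v,y\rangle$ on $\Omega$. For $\alpha>0$, form a Cantor set $K\subset\Gamma$ by repeatedly keeping the two end subintervals of relative length $2^{-1/\alpha}$. Let $\nu$ be the probability measure that splits mass equally at each step. For $\alpha=1$ this is the uniform distribution on $\Gamma$. For $\alpha=0$, let $K$ be the midpoint of $\Gamma$ and let $\nu$ be the point mass there.

In all cases, an interval of length $s\le1$ has $\nu$-mass at most $Cs^\alpha$, and $K$ can be covered by $Cs^{-\alpha}$ such intervals. Define
$$\sqrt{f_{v,\alpha}(y)}\ \propto\ 1+\nu\big((-\infty,\langle v,y\rangle]\big).$$

Fix $E$ and let $k=\|v\|_E$. Call a cell *unfinished* if the range of $\langle v,y\rangle$ on it meets $K$. Start from $Q_E$. At each stage, bisect every unfinished cell in all $k$ coordinates on which $\langle v,y\rangle$ depends.

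A cell created at stage $j$ has volume $2^{-jk}\mu(Q_E)$, and its range has length at most $C2^{-j}$. So the unfinished cells of stage $j$ have total volume at most $C2^{-j(1-\alpha)}$, and their number is at most $C2^{j(k-1+\alpha)}$.

After $J$ stages, $\sqrt{f_{v,\alpha}}$ is constant on each finished cell and oscillates by at most $C2^{-J\alpha}$ on each of the others. It therefore has a positive step approximation with squared error at most $C2^{-J(1+\alpha)}$. Normalizing this approximation in $L^2(\Omega)$ at most doubles its distance from $\sqrt{f_{v,\alpha}}$. Summing the numbers of cells, we find that Hellinger error $\epsilon\le1/2$ is reached with
$$I\le C\epsilon^{-d(k,\alpha)}\ \text{ if }d(k,\alpha)>0,\qquad I\le C\log(1/\epsilon)\ \text{ if }d(k,\alpha)=0. \tag{3.8}$$
Thus $1/r_E(f_{v,\alpha})\le d(\|v\|_E,\alpha)$.

For the reverse inequality, first let $p\ge3$. Part (i) gives a pair $(v',\alpha')$ with
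$$d(\|v'\|_E,\alpha')\le1/r_E(f_{v,\alpha})\le d(\|v\|_E,\alpha)\qquad\text{for all }E.$$
If $v'\ne\pm v$, take $e_1=v$ and $e_2$ proportional to $v'-v$. The display then gives $2\le1$, so in fact $v'=\pm v$. Now $d(1,\cdot)$ is strictly increasing and $d(3,\cdot)$ is strictly decreasing. Systems with $\|v\|_E=1$ and $\|v\|_E=3$ therefore force $\alpha'=\alpha$.

The case $p=2$ follows by appending an independent uniform coordinate and the corresponding axis, which cannot lower the index. ∎

### 3.5. An inequality for data-driven histograms

A selection rule might favor cells whose counts happen to be accurate. The next lemma shows that this gains at most a logarithmic factor.

**Lemma 3.4.** *There are constants $b$ and $C$, depending only on $p$, such that the following holds for every $f$, every $E$ and every $n\ge2$. With probability at least $1-en^{-3/2}$, all binary partitions $\mathcal A$ in $E$ satisfy*
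$$N_E\big(\rho_{\mathcal A}+C_En^{-1/2}\big)\le C(\log n)^b\,(1+n\rho_{\mathcal A}^2),\qquad \rho_{\mathcal A}=\rho(\hat f_{\mathcal A},f).$$

*Proof.* Put
$$D=\lceil2\log_2n\rceil,\qquad H=(p+1)(D+1)^{p+1},\qquad M=49(4H^2)^4.$$
Represent $\mathcal A$ by a tree of boxes with root $Q_E$. Call a node $B$ *heavy* if its depth is at most $D$ and $P(B)\ge M/n$. The heavy nodes form a rooted subtree, possibly empty. Let $\mathcal L$ be its set of leaves, and let $K=|\mathcal L|$.

*Step 1: counting the families $\mathcal L$.* For $K\ge1$, the heavy subtree splits into $2K-1$ chains. In each chain the last node has zero or two heavy children, and every other node has exactly one.

Suppose a chain runs from $B$ to $B'$. Each child discarded on the way has probability less than $M/n\le P(B')$, so $P(B')\ge P(B)/(D+1)$. There are at most $(D+1)^p$ possible shapes for $B'$, and distinct boxes of one shape are disjoint. Given $B$, there are thus at most $(D+1)^{p+1}$ choices of $B'$. There are $p+1$ further choices, to stop at $B'$ or to cut it in one of the coordinates.

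Listing these choices in depth-first order determines $\mathcal L$. So at most $H^{2K}$ families of size $K$ can occur, and this collection of families does not depend on the sample.

*Step 2: the counts cannot all be accurate.* Let $X_B=(\sqrt{Z_B}-\sqrt{nP(B)})^2$. First let the sample size be Poisson with mean $n$. For a fixed family, the $Z_B$ are then independent Poisson variables with means $\lambda_B\ge M$.

The event $X_B\le1/M$ implies $|Z_B-\lambda_B|\le3\sqrt{\lambda_B/M}$. This allows at most $7\sqrt{\lambda_B/M}$ values of $Z_B$, each of probability at most $\lambda_B^{-1/2}$. The event therefore has probability at most $7M^{-1/2}=(4H^2)^{-2}$.

If $\sum_{B\in\mathcal L}X_B\le K/(2M)$, at least $K/2$ of these events occur. That has probability at most $2^K(4H^2)^{-K}$. A union bound over all families with $K>D$ gives $\sum_{K>D}2^{-K}\le n^{-2}$. Conditioning the sample size to equal $n$ multiplies this by at most $e\sqrt n$.

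The boxes of $\mathcal L$ are disjoint unions of cells of $\mathcal A$. The reverse triangle inequality in $L^2(B\cap\Omega)$ gives $\sum_{B\in\mathcal L}X_B\le n\rho_{\mathcal A}^2$. Hence, with the stated probability,
$$K\le D+2Mn\rho_{\mathcal A}^2\qquad\text{for all }\mathcal A. \tag{3.9}$$

*Step 3: extracting an approximant.* Keep the cells $A\in\mathcal A$ of depth at most $D$ with $P(A)\ge1/(4n)$. A kept cell either belongs to $\mathcal L$, or lies in a node of probability less than $M/n$ that is the root or a child of a heavy node. There are at most $2K(D+1)+1$ such nodes, and each contains at most $4M$ kept cells. By (3.9), the number of kept cells is at most $C(\log n)^b(1+n\rho_{\mathcal A}^2)$.

Let $u$ equal $\varphi(\hat f_{\mathcal A}^{1/2})$ on the kept cells and $0$ elsewhere. If $P(A)<1/(4n)$, then, because $Z_A$ is an integer,
$$\int_{A\cap\Omega}g^2\le P(A)\le\Big(\sqrt{Z_A/n}-\sqrt{P(A)}\Big)^2\le\int_{A\cap\Omega}\big(\hat f_{\mathcal A}^{1/2}-f^{1/2}\big)^2.$$
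The other discarded cells number at most $4n$, and each has volume at most $\mu(Q_E)n^{-2}$. Since $g\le1$ and $\varphi$ is $1$-Lipschitz,
$$\|g-u\|_2^2\le\rho_{\mathcal A}^2+4\mu(Q_E)/n.\qquad∎$$

### 3.6. Convergence rate

*Proof of Theorem 2.2.* Choose $(v,\alpha)$ satisfying (3.2). For a suitable constant $C$ and every large $n$, the event $\rho(\hat f_{\mathcal A_n},f)\le Cn^{-\gamma}$ intersects the event of Lemma 3.4. Since $N_E$ is nonrandom,
$$N_E(C'n^{-\gamma})\le C'(\log n)^bn^{1-2\gamma}$$
for all large $n$. As $N_E$ is monotone, $d_E^*\le(1-2\gamma)/\gamma$. Together with (3.2), this gives the bound on $\gamma$.

For the last assertion, let $\mathcal A$ be a fixed partition of size $I$, and let $f_{\mathcal A}=\mathbb E\hat f_{\mathcal A}$. Averaging over cells contracts the Hellinger distance, so $\rho(f,f_{\mathcal A})\le2\rho(f,f')$ for every density $f'$ that is constant on the cells. Moreover,
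$$\mathbb E\rho^2(\hat f_{\mathcal A},f_{\mathcal A})\le\sum_{A:P(A)>0}\frac{\operatorname{Var}(Z_A/n)}{P(A)}\le\frac In.$$
Now use the partition in (3.8) with $\epsilon=n^{-\gamma}$. ∎

## 4. Application to pairs of coordinate systems

The relative position of two systems enters through the integer
$$m=\min_{v\ne0}\big(\|v\|_E+\|v\|_{E'}\big)\in\{2,\dots,p+1\}.$$
This is the *spark* of the two bases taken together [12]. It equals $p+1$ when they are in general position, that is, when any $p$ of the $2p$ vectors are linearly independent.

**Theorem 4.1** (Uncertainty principle). *Every nonuniform density satisfies*
$$\frac1{r_E(f)}+\frac1{r_{E'}(f)}\ge\min(m,\,2m-4),$$
*and equality is attained. If $m\ge5$, there is also a constant $c=c(f,E,E')>0$ such that, for all $I,I'\ge1$,*
$$\max\big\{\rho(f,\Theta_I(E)),\ \rho(f,\Theta_{I'}(E'))\big\}\ge c\,(II')^{-1/m}.$$

*Proof.* By Theorem 2.1, the smallest possible value of the sum is the minimum over $\alpha\in[0,1]$ of $2(m-2+2\alpha)/(1+\alpha)$. This expression is monotone in $\alpha$, with endpoint values $2m-4$ and $m$.

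For the second claim, let $\epsilon$ exceed the maximum, and let $f$ vary along the unit vector $\xi$. By (3.1), there are approximants of $g$ within $\epsilon$ in $\Sigma_I(E)$ and in $\Sigma_{I'}(E')$. Bounding the minimum in (3.6) by a geometric mean gives
$$\beta(s)\le\min\big(1,\,C\sqrt{II'}\,s^{m/2}\big).$$
Since $m>4$, we obtain $\int_0^\infty\sqrt{\beta(s)}\,s^{-2}ds\le C(II')^{1/m}$. Lemma 3.3 then gives $\epsilon\ge c(II')^{-1/m}$. ∎

The second bound is sharp up to its constant. If $v$ attains the minimum defining $m$, then (3.8) approximates $f_{v,1}$ within $\epsilon$ in both systems with $II'\le C\epsilon^{-m}$.

**Example 4.1.** Let $E$ and $E'$ be in general position, and let $f$ be nonuniform with $r_E(f)>1/2$. By (2.1), the vector in Theorem 2.1 has $\|v\|_E=1$, and therefore $\|v\|_{E'}=p$. Since $(p-2)d(1,\alpha)+d(p,\alpha)=2p-2$ for every $\alpha$,
$$\frac{p-2}{r_E(f)}+\frac1{r_{E'}(f)}\ge2p-2.$$
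For $p\ge3$, an index above $1$ in $E$ thus forces an index strictly below $1/p$ in $E'$. In $E'$, such a density is harder to approximate than every density with a Lipschitz square root.

## 5. Application to variable selection

It is shown in [1] that, under a smoothness condition, dependence on few variables yields an index free of the ambient dimension. Here we obtain a converse: large indices in several systems force the density to depend only on variables that are sparse in all of them.

The vectors along which $f$ does not vary form a subspace. Let $W(f)$ be its orthogonal complement. Since $\Omega$ is convex, $f(y)$ is almost everywhere a function of the projection of $y$ onto $W(f)$.

**Theorem 5.1.** *Let $\mathcal E$ be any family of coordinate systems. Suppose that $r_E(f)>1/(k_E+1)$ for each $E\in\mathcal E$, where the $k_E$ are positive integers. Then*
$$W(f)\subset\operatorname{span}\{v:\|v\|_E\le k_E\text{ for all }E\in\mathcal E\}.$$
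*In particular, if $r_E(f)>1/2$ and $r_{E'}(f)>1/2$, then $f$ depends only on the coordinates that $E$ and $E'$ share, up to sign.*

*Proof.* Let $\xi$ be orthogonal to the span, and suppose that $f$ varies along $\xi$. Take $v$ from Theorem 2.1(i). Since $\langle v,\xi\rangle\ne0$, some $E\in\mathcal E$ has $\|v\|_E\ge k_E+1\ge2$. Then (2.1) and (2.2) give $r_E(f)\le1/(k_E+1)$, a contradiction. ∎

So if $W(f)=\mathbb R^p$, at most one coordinate system, up to order and signs, gives $f$ an index above $1/2$. This parallels the identifiability theorem of independent component analysis [14], with fast approximation in place of independence.

**Example 5.1.** The threshold $1/2$ is sharp in every dimension. Let
$$\sqrt{f(y)}\ \propto\ 1+y_1^2+y_2^2+\sum_{i=3}^p\mathbb 1\{y_i>1/2\}.$$
Then $W(f)=\mathbb R^p$. Rotate the first two axes through any angle. One cut in each of the other coordinates, followed by a regular grid in the first two, shows that the index is at least $1/2$.

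## 6. Application to random rotations

For a nonuniform density, Theorem 2.1 shows that every orthonormal system with $r_E(f)>1/p$ has an axis orthogonal to one fixed vector $v$. Such systems form a null set for Haar measure on the orthogonal group. A bound on the index only excludes fast approximation along a subsequence of sizes. We now obtain a bound at every large size and every large sample size.

**Lemma 6.1.** *There is $a=a(p)$ such that, for every nonuniform $f$ and almost every orthonormal $E$,*
$$N_E(\epsilon)\ge\epsilon^{-p}\big(\log(1/\epsilon)\big)^{-a}\qquad\text{for all sufficiently small }\epsilon.$$

*Proof.* Let $f$ vary along the unit vector $\xi$. Let $E_1,\dots,E_p$ be independent Haar-distributed systems, and let $\mathcal K=\{(p-1,\dots,p-1)\}$. For $|S|=p-1$, the space $V_l(S)$ is the line spanned by one axis of $E_l$.

For each of the $p^p$ ways to choose one axis $w_l$ from each $E_l$, the vectors $w_1,\dots,w_p$ are independent and uniform on the sphere. They almost surely span $\mathbb R^p$, so the vector in $\mathcal K$ is admissible. In the expansion $\xi=\sum_lc_lw_l$, the number $|c_l|$ is at most the reciprocal of the distance from $w_l$ to the span of the others. This distance is below $x$ with probability at most $Cx$. Therefore
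$$\mathbb P(\kappa\ge x)\le C/x\qquad(x>0).$$

Let $\epsilon\le1/2$, and suppose that $N_{E_l}(\epsilon)\le N$ for all $l$. For the corresponding approximants, Lemma 3.1 gives $\beta(s)\le\min(1,CNs^p)$. Hence $\sqrt{\beta(s)}\le\min(1,CN^{1/p}s)$, and Lemma 3.3 yields
$$\kappa\,\epsilon N^{1/p}\log(1/\epsilon)\ge c,$$
with $c$ independent of the systems. The set $\{E:N_E(\epsilon)\le N\}$ is open, hence measurable. By independence,
$$\mathbb P\big(N_E(\epsilon)\le N\big)^p\le C\epsilon N^{1/p}\log(1/\epsilon).$$

For $\epsilon=2^{-j}$ and $N=(2^jj^{-2p-1})^p$, the probability is $O(j^{-2})$. The Borel–Cantelli lemma and the monotonicity of $N_E$ give the result with $a=p(2p+1)+1$. ∎

**Theorem 6.1.** *There is $q=q(p)$ such that the following holds for every nonuniform density $f$ and almost every orthonormal system $E$. For all large $I$,*
$$\rho(f,\Theta_I(E))\ge I^{-1/p}(\log I)^{-q}.$$
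*Moreover, with probability one, for all large $n$,*
$$\inf_{\mathcal A}\rho(\hat f_{\mathcal A},f)\ge n^{-1/(p+2)}(\log n)^{-q},$$
*where the infimum is over binary partitions in $E$ of all sizes.*

*Proof.* Take $q=a+b+1$, with $a$ from Lemma 6.1 and $b$ from Lemma 3.4. The first claim follows from (3.1) and Lemma 6.1.

For the second claim, let $\epsilon_n=n^{-1/(p+2)}(\log n)^{-q}$. By the Borel–Cantelli lemma, the conclusion of Lemma 3.4 almost surely holds for all large $n$. If some histogram has error below $\epsilon_n$ for such an $n$, then
$$(2\epsilon_n)^{-p}(\log n)^{-a}\le N_E(2\epsilon_n)\le C(\log n)^b\,n\epsilon_n^2.$$
This says that $(\log n)^{q(p+2)}\le C(\log n)^{a+b}$, which fails for large $n$. ∎

The polynomial exponents in Theorem 6.1 cannot be improved, since a regular histogram attains them in every coordinate system when $\sqrt f$ is Lipschitz. We have not optimized the powers of the logarithms. Thus, for each nonuniform density, the sieve MLE can improve polynomially on the rate $n^{-1/(p+2)}$ only for a null set of rotations of the axes.
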